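\documentclass[11pt,leqno]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,esint,enumitem}
\numberwithin{equation}{section}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}
\newtheorem{Def}[Thm]{Definition}
\theoremstyle{remark}
\newtheorem{Rem}[Thm]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\A}{\mathbb A}
\newcommand{\E}{\mathcal E}
\newcommand{\U}{\mathcal U}
\newcommand{\cB}{\mathcal B}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\eps}{\varepsilon}
\newcommand{\ph}{\varphi}
\newcommand{\vt}{\vartheta}
\newcommand{\om}{\omega}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}

\title{Phase-field optimization of elastic eigenvalues:\\ multiple eigenvalues, regularity,\\ and a singular local minimizer}
\author{Claude}
\date{Autonomous unpublished manuscript}

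\begin{document}
\maketitle

\begin{abstract}
We study the multi-phase-field problem of Garcke, H\"uttl and Knopf for the eigenvalues of an elastic structure. We show that every local minimizer satisfies a pointwise optimality system, with no assumption on multiplicities or on the eigenfunctions. In the interior, the design is of class $W^{2,q}$ for all $q<\infty$ and the eigenfunctions are classical solutions, outside a closed set of codimension greater than two. For the affine material law with a soft void phase and a monotone cost, this set is empty in dimensions $d\le4$, for any number of materials and any contrast. Finally, we construct an admissible material law in three dimensions for which a strict local minimizer is discontinuous.
\end{abstract}

\section{Introduction}

A basic task in structural optimization is to arrange several materials and void in a design domain so that the resulting body has favourable eigenfrequencies. In the phase-field method (see \cite{BC,BGFS}), the design is a map $\ph$ from a domain $\Omega\subset\R^d$ into the simplex of volume fractions, and a Ginzburg--Landau energy $E^\eps$ takes the place of the perimeter.

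Garcke, H\"uttl and Knopf \cite{GHK} applied this method to the eigenvalue problem
\begin{equation}\label{state}
\left\{\begin{aligned}
-\dv[\C(\ph)\E w]&=\lambda\rho(\ph)w&&\text{in }\Omega,\\
w&=0&&\text{on }\Gamma_D,\\
[\C(\ph)\E w]\mathbf n&=0&&\text{on }\Gamma_0,
\end{aligned}\right.
\end{equation}
and the cost functional
\begin{equation}\label{cost}
J(\ph)=\Psi(\lambda_1^\ph,\dots,\lambda_n^\ph)+\gamma E^\eps(\ph).
\end{equation}
They proved that minimizers exist. Their main theorem \cite[Thm.~6.2]{GHK} states that a local minimizer satisfies a variational inequality, provided that the eigenvalues entering $\Psi$ are simple. A multiple first eigenvalue is treated there in a remark.

The variational inequality contains terms quadratic in the strains $\E w$, which are a priori only integrable. To turn it into a pointwise equation with $\ph\in H^2$, as needed for sharp-interface asymptotics, Garcke, H\"uttl, Kahle and Knopf \cite{GHKK} assume in addition that the eigenfunctions lie in $W^{1,4}$. This is their hypothesis (R). They explain in \cite[Rem.~3.5]{GHKK} that linear theory only gives an exponent slightly above $2$. In view of De Giorgi's example \cite{DG}, they suggest that (R) is a genuine restriction for $d=3$.

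In this paper we drop both assumptions and study how much regularity follows from optimality itself. Let $\ph$ be any local minimizer. The regularity statements below concern the interior of the region where the design is not prescribed.
\begin{enumerate}[label=(\Roman*)]
\item The optimality system holds for arbitrary multiplicities, with suitably averaged weights. It holds pointwise almost everywhere, with integrable multipliers (Theorem~\ref{T:opt}).
\item Outside a relatively closed set $\Sigma$, we have $\ph\in W^{2,q}_{\rm loc}$ for all $q<\infty$, and all eigenfunctions belong to $C^{2,\sigma}_{\rm loc}$ for all $\sigma<1$. The set $\Sigma$ is empty if $d=2$ and has Hausdorff dimension less than $d-2$ if $d\ge3$ (Theorem~\ref{T:partial}).
\item For the affine law $\C(\ph)=\sum_i\ph_i\C_i$ with a soft void phase, which is the concrete model of \cite{GHK}, $\Sigma$ is empty if $\Psi$ is non-decreasing. If $\Psi$ is non-increasing, $\Sigma$ is empty for $d\le4$, and for all $d$ if there is a stiffest material. No bound on the contrast is needed, and classes of nonlinear laws are covered too (Theorem~\ref{T:full}, Corollary~\ref{C:affine}).
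\item Some condition on the law is necessary. Under the general assumptions of \cite{GHK}, a strict local minimizer for $d=3$ can be discontinuous, with an eigenfunction outside $W^{1,3}_{\rm loc}$. This happens even when a single simple eigenvalue is maximized (Theorem~\ref{T:example}).
\end{enumerate}
Thus, in three dimensions, the interior form of (R) holds for the affine model with monotone cost, whereas (R) is false for general material laws.

The form of the weights in (I) is known from other eigenvalue problems. Directional derivatives of multiple eigenvalues are classical \cite{HR}, and multiplier rules based on the Clarke subdifferential are given in \cite{CO,PT,V}. In particular, averaged weights appear in the work of Petrides and Tewodrose \cite{PT}. We give a short direct proof adapted to our constraints. The passage to the pointwise system uses an inequality of Lewy--Stampacchia type (compare \cite{RS} for simplex constraints).

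Our main contributions are (II)--(IV). Partial regularity is obtained by freezing coefficients, as in \cite{Gia}. For (III) we use two arguments. The first adapts the one-sided condition for systems with quadratic growth (see \cite{HW,Gia}). In high dimensions it is combined with a comparison with an extremal material, an idea from perimeter-penalized optimal design \cite{AB,Lin}. The second combines a saddle-point structure with inner variations and needs no ordering of the materials. For the related Ambrosio--Tortorelli functional, smoothness of critical points is proved in \cite{BMR}, but there the state is scalar and De Giorgi--Nash theory is available. The example in (IV) is built on the map $x/|x|$, as are those in \cite{DG,GM}.

The paper is organized as follows. Section~2 fixes the setting and Section~3 derives the optimality system. Sections~4 and~5 treat partial and full regularity. Section~6 contains the example.

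\section{Formulation of the problem}

\subsection{The design domain and the phase-field}

Let $d,N\ge2$ and let $\Omega\subset\R^d$ be a bounded Lipschitz domain. Its boundary is the closure of the union of two disjoint relatively open sets $\Gamma_D\ne\emptyset$ and $\Gamma_0$. Let
\[
G=\Big\{v\in\R^N: v_i\ge0,\ \textstyle\sum_iv_i=1\Big\}
\]
be the Gibbs simplex, with vertices $e_1,\dots,e_N$. The last phase models void. Given disjoint measurable sets $S_0,S_1\subset\Omega$ and $m\in G$ with positive entries, we put
\begin{align*}
\U&=\{\ph\in H^1(\Omega;\R^N):\ph\in G\text{ a.e.},\ \ph_N=0\text{ a.e.\ on }S_0,\ \ph_N=1\text{ a.e.\ on }S_1\},\\
\U^m&=\Big\{\ph\in\U:\fint_\Omega\ph=m\Big\},\qquad S=\overline{S_0\cup S_1},\qquad \Omega_0=\Omega\setminus S .
\end{align*}

\subsection{The material law and the state equation}

The density $\rho$ and the elasticity tensor $\C$ are of class $C^{1,1}_{\rm loc}$ on $\R^N$. We assume that $\rho$ is uniformly positive, and that $\C(v)$ is a self-adjoint map on symmetric $d\times d$ matrices which is positive definite uniformly in $v$. Inequalities between tensors are meant in the sense of quadratic forms. We write $\E w=\frac12(\nabla w+\nabla w^T)$ and
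\[
a_\ph(w,\eta)=\int_\Omega\C(\ph)\E w:\E\eta,\qquad b_\ph(w,\eta)=\int_\Omega\rho(\ph)\,w\cdot\eta .
\]
Let $H^1_D$ be the space of fields in $H^1(\Omega;\R^d)$ vanishing on $\Gamma_D$. The weak form of \eqref{state} is $a_\ph(w,\cdot)=\lambda b_\ph(w,\cdot)$ on $H^1_D$. By \cite[Thm.~3.2]{GHK}, it has eigenvalues $0<\lambda_1^\ph\le\lambda_2^\ph\le\dots\to\infty$ and a $b_\ph$-orthonormal basis of eigenfunctions. Comparing Rayleigh quotients in the min-max principle gives
\begin{equation}\label{lip}
|\lambda_k^\vt-\lambda_k^\ph|\le c\,\lambda_k^\ph\norm{\vt-\ph}_\infty\qquad\text{for }\ph,\vt\in\U .
\end{equation}
A \emph{cluster} is a maximal set $I$ of indices on which $\lambda_k^\ph$ takes one value $\lambda_I$. Its eigenspace $V_I$ carries the inner product $b_\ph$.

\subsection{The optimization problem}

Let $\gamma,\eps>0$, let $\Psi\in C^1((0,\infty)^n)$ be bounded below, and let $\psi_0\in C^{1,1}(\R^N)$ be non-negative on $G$ and vanish there exactly at the vertices. We minimize \eqref{cost} over $\U^m$, where
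\[
E^\eps(\ph)=\int_\Omega\frac\eps2|\nabla\ph|^2+\frac1\eps\psi_0(\ph).
\]
Since $\Psi$ need not depend on all its arguments, any finite selection of eigenvalues is allowed. As in \cite{GHK}, local minimality refers to the norm of $H^1\cap L^\infty$.

Given a local minimizer $\ph$, we write $\lambda_k=\lambda^\ph_k$. We add dummy arguments to $\Psi$ until $\lambda_n<\lambda_{n+1}$, and we set
\[
\alpha_k=\partial_k\Psi(\lambda_1,\dots,\lambda_n),\qquad k=1,\dots,n.
\]

\section{The optimality system}

\begin{Lem}[Semi-differentiability of all eigenvalues]\label{L:dir}
Let $\ph,\vt\in\U$ and $h=\vt-\ph$, and let $I$ be a cluster for $\ph$. Let $\mu_k(h)$, $k\in I$, be the eigenvalues, in increasing order, of the form
\[
Q^I_h(u,v)=\int_\Omega\C'(\ph)h\,\E u:\E v-\lambda_I\,\rho'(\ph)h\;u\cdot v\qquad\text{on }V_I .
\]
Then $(\lambda_k^{\ph+th}-\lambda_I)/t\to\mu_k(h)$ as $t\downarrow0$, for each $k\in I$.
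\end{Lem}

\begin{proof}
Choose $b_{\ph+th}$-orthonormal eigenfunctions $u_k^t$ for $\lambda_k^{\ph+th}$, $k\in I$. By Korn's inequality and \eqref{lip}, every sequence $t\downarrow0$ has a subsequence along which they converge, weakly in $H^1$ and strongly in $L^2$, to an orthonormal basis $(u_k)_{k\in I}$ of $V_I$. For $v\in V_I$, the equations for $u^t_k$ and $v$ give
\[
(\lambda_k^{\ph+th}-\lambda_I)\,b_{\ph+th}(u_k^t,v)=(a_{\ph+th}-a_\ph)(u_k^t,v)-\lambda_I(b_{\ph+th}-b_\ph)(u_k^t,v).
\]
After division by $t$, the right-hand side tends to $Q_h^I(u_k,v)$. Taking $v=u_k$, we see that the difference quotient has a limit $\mu_k$ along the subsequence. Then $Q_h^I(u_k,v)=\mu_kb_\ph(u_k,v)$ for all $v\in V_I$. The $\mu_k$ inherit the ordering, so $\mu_k=\mu_k(h)$ independently of the subsequence.
\end{proof}

\begin{Lem}[A multiplier for the mass constraint]\label{L:mass}
Let $\ph\in\U^m$, and let $\ell$ be a linear functional on $H^1\cap L^\infty$ with $\ell(\vt-\ph)\ge0$ for all $\vt\in\U^m$. Then there is $\kappa\in\R^N$ with $\ell(\vt-\ph)+\kappa\cdot\int_\Omega(\vt-\ph)\ge0$ for all $\vt\in\U$.
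\end{Lem}

\begin{proof}
Let $T=\{v\in\R^N:\sum_i v_i=0\}$. The pairs $(\int_\Omega(\vt-\ph),\ell(\vt-\ph)+s)$ with $\vt\in\U$ and $s>0$ form a convex subset of $T\times\R$ which misses the origin. Hence there is a nonzero $(\kappa,\kappa_0)\in T\times[0,\infty)$ with
\[
\kappa\cdot\int_\Omega(\vt-\ph)+\kappa_0\,\ell(\vt-\ph)\ge0\qquad\text{for all }\vt\in\U .
\]
Suppose that $\kappa_0=0$. The functions $\ph\pm\ph_i\ph_j(e_i-e_j)$ belong to $\U$, so $\ph_i\ph_j=0$ a.e.\ whenever $\kappa_i\ne\kappa_j$. The sum of all $\ph_i$ with $\kappa_i=\kappa_1$ is therefore an $H^1$ function with values in $\{0,1\}$, hence constant. But not all $\kappa_i$ are equal, so its mean lies in $(0,1)$. This contradiction shows that $\kappa_0>0$, and we divide by $\kappa_0$.
\end{proof}

\begin{Thm}[The optimality system for arbitrary multiplicities]\label{T:opt}
Let $\ph\in\U^m$ be a local minimizer. Then there are $b_\ph$-orthonormal eigenfunctions $w_1,\dots,w_n$ for $\lambda_1,\dots,\lambda_n$, weights $\beta\in\R^n$ and $\kappa\in\R^N$ such that the following holds, with
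\[
F_i=\frac\gamma\eps\partial_i\psi_0(\ph)+\kappa_i+\sum_{k=1}^n\beta_k\Big(\partial_i\C(\ph)\E w_k:\E w_k-\lambda_k\,\partial_i\rho(\ph)|w_k|^2\Big).
\]
\begin{enumerate}[label=\textup{(\alph*)}]
\item On each cluster $I$, the vector $(\beta_k)_{k\in I}$ is a convex combination of permutations of $(\alpha_k)_{k\in I}$. On all clusters on which $k\mapsto\alpha_k$ is non-increasing, one may take $\beta_k=\alpha_k$ and prescribe the orthonormal eigenfunctions arbitrarily.
\item For all $\vt\in\U$,
\begin{equation}\label{VI}
\gamma\eps\int_\Omega\nabla\ph:\nabla(\vt-\ph)+\int_\Omega F\cdot(\vt-\ph)\ge0 .
\end{equation}
\item We have $\Delta\ph\in L^1(\Omega_0;\R^N)$ and $\gamma\eps|\Delta\ph_i|\le N|F|$ a.e.\ in $\Omega_0$. There are $\Lambda,\nu_1,\dots,\nu_N\in L^1(\Omega_0)$ with
\[
-\gamma\eps\Delta\ph_i+F_i=\Lambda+\nu_i,\qquad\nu_i\ge0,\qquad\nu_i\ph_i=0\qquad\text{a.e.\ in }\Omega_0 .
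\]
The Neumann condition holds in the sense that $\int_\Omega\nabla\ph_i\cdot\nabla\eta=-\int_{\Omega_0}\eta\,\Delta\ph_i$ for all $\eta\in C_c^\infty(\R^d\setminus S)$.
\end{enumerate}
\end{Thm}

If the eigenvalues entering $\Psi$ are simple, then $\beta=\alpha$, and (b) restricted to $\U^m$ is \cite[Thm.~6.2]{GHK}.

\begin{proof}
By local minimality and Lemma~\ref{L:dir},
\begin{equation}\label{dirineq}
\gamma (E^\eps)'(\ph)h+\sum_k\alpha_k\mu_k(h)\ge0\qquad\text{for all }h\in\U^m-\ph .
\end{equation}
If $\alpha$ is non-increasing on $I$, let $\mathcal X_I$ consist of the single operator on $V_I$ which has eigenvalues $\alpha_k$ in the prescribed basis. Otherwise, let $\mathcal X_I$ be the convex hull of all self-adjoint operators on $V_I$ with eigenvalues $(\alpha_k)_{k\in I}$. In both cases $\mathcal X_I$ is compact and convex, and
\[
\sum_{k\in I}\alpha_k\mu_k(h)\le\max_{X\in\mathcal X_I}\tr(XQ_h^I).
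\]
In the second case, this follows by taking $X$ diagonal in an eigenbasis of $Q^I_h$. In the first case it follows by summation by parts. Indeed, by Ky Fan's principle the partial sums of $(\mu_k(h))_{k\in I}$ are at most those of $(Q^I_h(w_k,w_k))_{k\in I}$, and the total sums agree.

The function $\gamma(E^\eps)'(\ph)h+\sum_I\tr(X_IQ_h^I)$ is affine in $h$, and affine and continuous in $(X_I)\in\prod_I\mathcal X_I$. By \eqref{dirineq} and the minimax theorem \cite{Fan}, there is one family $(X_I)$ for which it is non-negative for all $h\in\U^m-\ph$. Diagonalizing the $X_I$ gives the $w_k$ and $\beta_k$. In any orthonormal basis, the diagonal of a self-adjoint operator is the image of its vector of eigenvalues under a doubly stochastic matrix. Hence Birkhoff's theorem yields (a). Lemma~\ref{L:mass} yields (b).

To prove (c), let $0\le\eta\in C_c^\infty(\R^d\setminus S)$, $H_\delta(s)=\min\{s/\delta,1\}$ and $\bar e=\frac1N\sum_je_j$. For small $t>0$, the function $\ph+t\eta H_\delta(\ph_i)(\bar e-e_i)$ lies in $\U$. Since $\sum_j\nabla\ph_j=0$, \eqref{VI} gives
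\[
\gamma\eps\int_\Omega H_\delta(\ph_i)\nabla\ph_i\cdot\nabla\eta+\eta H_\delta'(\ph_i)|\nabla\ph_i|^2\le\int_\Omega|F|\eta .
\]
We drop the second term and let $\delta\to0$, recalling that $\nabla\ph_i=0$ a.e.\ on $\{\ph_i=0\}$. This proves the upper bound in
\[
-(N-1)\int_\Omega|F|\eta\le\gamma\eps\int_\Omega\nabla\ph_i\cdot\nabla\eta\le\int_\Omega|F|\eta .
\]
The lower bound follows by summing the upper bounds for the other components. By the Riesz and Radon--Nikodym theorems, the functional in the middle has a density bounded by $N|F|\mathbf 1_\Omega$. This gives the bound on $\Delta\ph$ and the Neumann condition.

Finally, let $R=F-\gamma\eps\Delta\ph$. We test \eqref{VI} with $\ph+\eta(e_i-\ph)$, where $\eta\in C_c^\infty(\Omega_0;[0,1])$. Integration by parts against bounded, compactly supported $H^1$ functions is justified by mollification. We obtain $\nu_i:=R_i-R\cdot\ph\ge0$ a.e. Since $\sum_i\nu_i\ph_i=0$, assertion (c) follows with $\Lambda=R\cdot\ph$.
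\end{proof}

\section{Partial regularity}

In this section and the next, $\ph$, $w_k$ and $\beta_k$ are as in Theorem~\ref{T:opt}. Only the conclusions of that theorem are used, so the results also apply to other solutions of the optimality system. Let $W$ be the tuple of those $w_k$ with $\beta_k\ne0$. Sums over $k$ now run over these indices. Constants $c$ may depend on the data and on $\lambda_k,\beta,\kappa$, but not on radii. Theorem~\ref{T:opt}(c) gives
\begin{equation}\label{LS}
|\Delta\ph|\le c\,(1+|W|^2+|\nabla W|^2)\qquad\text{a.e.\ in }\Omega_0 .
\end{equation}

\subsection{Linear estimates and regular points}

We use three facts from the linear theory of elliptic systems (see \cite{Gia,GMa}).
\begin{enumerate}[label=(L\arabic*)]
\item If $v\in G$ and $\dv[\C(v)\E u]=0$ in $B_r$, then $\int_{B_s}|u|^2\le c(s/r)^d\int_{B_r}|u|^2$ for $s\le r$. The same holds for $\nabla u$.
\item There is $p\in(2,3)$ such that, for all balls $B_r\subset\Omega$ with $r\le1$,
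\[
\Big(\fint_{B_{r/2}}(|\nabla W|+|W|)^p\Big)^{2/p}\le c\fint_{B_r}|\nabla W|^2+|W|^2 .
\]
\item Let $u\in H^1_{\rm loc}$ solve $-\dv[\A(x)\E u]=f$ with a uniformly positive definite tensor $\A$. If $\A$ is continuous and $f\in L^q_{\rm loc}$, $2\le q<\infty$, then $u\in W^{1,q}_{\rm loc}$. If $\A\in C^{1,\sigma}_{\rm loc}$ and $f\in C^{0,\sigma}_{\rm loc}$, $0<\sigma<1$, then $u\in C^{2,\sigma}_{\rm loc}$.
\end{enumerate}
Here (L2) is Meyers' estimate. To obtain it, test the equation for $w_k$ with $\eta^2(w_k-\bar w_k)$, where $\eta$ is a cut-off and $\bar w_k$ a mean value, and apply Korn's inequality to $\eta(w_k-\bar w_k)$. This gives Caccioppoli's inequality. Gehring's lemma and Sobolev's inequality for the term $|W|$ then give (L2).

\begin{Def}[Regular and singular points]
A point of $\Omega_0$ is \emph{regular} if $\ph$ has a continuous representative in a neighbourhood of it. The remaining points of $\Omega_0$ form the \emph{singular set} $\Sigma$, which is relatively closed.
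\end{Def}

\begin{Lem}[Smoothness near regular points]\label{L:boot}
In $\Omega_0\setminus\Sigma$ we have $\ph\in W^{2,q}_{\rm loc}$ for all $q<\infty$, and every eigenfunction of \eqref{state} belongs to $C^{2,\sigma}_{\rm loc}$ for all $\sigma<1$.
\end{Lem}

\begin{proof}
By alternating (L3) and Sobolev's embedding, every eigenfunction lies in $W^{1,q}_{\rm loc}$ for all $q<\infty$. Then \eqref{LS} and the Calder\'on--Zygmund estimate give $\ph\in W^{2,q}_{\rm loc}$ for all $q<\infty$. Hence $\C(\ph)\in C^{1,\sigma}_{\rm loc}$, and the second part of (L3) applies.
\end{proof}

\subsection{A regularity criterion}

For $B_r=B_r(x)\Subset\Omega_0$ and $M\ge1$, we define
\[
D_M(r)=r^{2-d}\int_{B_r}|\nabla W|^2+M|W|^2,\qquad D(r)=D_1(r)+r^2,\qquad \Phi(r)=\fint_{B_r}|\ph-(\ph)_r| ,
\]
where $(\ph)_r\in G$ is the mean of $\ph$ over $B_r$.

\begin{Lem}[Comparison with a homogeneous material]\label{L:comp}
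Let $Mr^2\le1$, $0<\tau\le\frac12$ and $v\in G$. With $c$ independent of $M$, $\tau$, $v$ and the ball,
\[
D_M(\tau r)\le c(\tau^2+\tau^{2-d}r^2)D_M(r)+c(\tau r)^{2-d}\sum_k\int_{B_{r/2}}|(\C(\ph)-\C(v))\E w_k|^2 .
\]
\end{Lem}

\begin{proof}
Write $w_k=u+z$ in $B_{r/2}$, where $z\in H^1_0(B_{r/2};\R^d)$ and $\dv[\C(v)\E u]=0$. Testing both equations with $z$ and using the inequalities of Korn and Poincar\'e, we get
\[
\int_{B_{r/2}}|\nabla z|^2+M|z|^2\le c\int_{B_{r/2}}|(\C(\ph)-\C(v))\E w_k|^2+r^2|w_k|^2 .
\]
Now apply (L1) to $u$ and $\nabla u$, use the triangle inequality, and sum over $k$.
\end{proof}

\begin{Lem}[Regularity criterion]\label{L:eps}
A point $x\in\Omega_0$ is regular if $\liminf_{r\to0}D(r)=0$ or if $\lim_{r\to0}\Phi(r)=0$.
\end{Lem}

\begin{proof}
We claim that there is $c_1\ge1$ such that, for $r\le1$ and $\tau\le\frac12$,
\begin{align}
D(\tau r)&\le c_1\big[\tau^2+\tau^{2-d}\big(r^2+\Phi(r)^{1-2/p}\big)\big]D(r),\label{d1}\\
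\Phi(\tau r)&\le c_1\tau\,\Phi(r)+c_1\tau^{-d}D(r).\label{d2}
\end{align}
For \eqref{d1}, we take $M=1$ and $v=(\ph)_r$ in Lemma~\ref{L:comp}. We then use H\"older's inequality, (L2), and the bound $|\C(\ph)-\C(v)|^{2p/(p-2)}\le c|\ph-v|$.

For \eqref{d2}, let $z$ be the Newtonian potential of $\mathbf 1_{B_r}\Delta\ph$, with kernel $\frac1{2\pi}\log(|\cdot|/r)$ if $d=2$. By \eqref{LS},
\[
\fint_{B_r}|z|\le cr^{2-d}\int_{B_r}|\Delta\ph|\le cD(r).
\]
The function $\ph-(\ph)_r-z$ is harmonic in $B_r$, so its oscillation on $B_{\tau r}$ is at most $c\tau(\Phi(r)+D(r))$. This gives \eqref{d2}.

Fix $\tau=1/(4c_1)$ and $\delta\in(0,1)$ with $c_1\tau^{2-d}(\delta^2+\delta^{1-2/p})\le\frac14$. By \eqref{d1},
\begin{equation}\label{half}
r<\delta,\quad\Phi(r)<\delta\qquad\Longrightarrow\qquad D(\tau r)\le\tfrac12D(r).
\end{equation}
Suppose that for one radius $r$ we have
\begin{equation}\label{small}
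r<\delta,\qquad\Phi(r)<\delta,\qquad c_1\tau^{-d}D(r)<\delta/4 .
\end{equation}
By induction, \eqref{d2} and \eqref{half} give $D(\tau^jr)\le2^{-j}D(r)$ and $\Phi(\tau^jr)<2^{-j}\delta$ for all $j$. Condition \eqref{small} persists when the centre is moved slightly. By Campanato's theorem, $\ph$ is H\"older continuous near $x$.

If $D(r_j)\to0$ for some $r_j\to0$, put $\tau'=\delta/(4c_1)$. Since $\Phi\le2$, \eqref{d2} gives $\limsup_j\Phi(\tau'r_j)\le\delta/2$. Also $D(\tau'r_j)\to0$, so \eqref{small} holds at the radius $\tau'r_j$ for large $j$. If instead $\Phi(r)\to0$, then \eqref{half} gives $\liminf_{r\to0} D(r)=0$, which is the case just treated.
\end{proof}

\begin{Thm}[Partial regularity of local minimizers]\label{T:partial}
Let $\ph$ be a local minimizer. If $d=2$, then $\Sigma=\emptyset$. If $d\ge3$, then $\mathcal H^{d-p}(\Sigma)=0$ for some $p\in(2,3)$. In $\Omega_0\setminus\Sigma$, the design and all eigenfunctions have the regularity stated in Lemma~\ref{L:boot}.
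\end{Thm}

\begin{proof}
By (L2), $f=(|\nabla W|+|W|)^p$ is locally integrable. H\"older's inequality gives $D_1(r)\le c(r^{p-d}\int_{B_r}f)^{2/p}$. If $d=2$, the right-hand side tends to zero at every point. If $d\ge3$, it tends to zero at $\mathcal H^{d-p}$-almost every point \cite[Sect.~2.4.3]{EG}. Now apply Lemma~\ref{L:eps}.
\end{proof}

\section{Full regularity}

We now assume that the $\alpha_k$ have a common sign. By Theorem~\ref{T:opt}(a), the $\beta_k$ then have this sign too, whatever the multiplicities.

\begin{Thm}[Absence of singular points]\label{T:full}
Let $\ph$ be a local minimizer. Then $\Sigma=\emptyset$ under either of the following conditions.
\begin{enumerate}[label=\textup{(\Alph*)}]
\item There are $s\in\{-1,1\}$, $v^*\in G$ and $c_0\ge0$, with $c_0>0$ if $d\ge5$, such that $s\alpha_k\ge0$ for all $k$ and
\[
s\,\C'(v)(v-v^*)A:A\ge c_0|(\C(v)-\C(v^*))A|^2
\]
for all $v\in G$ and all symmetric matrices $A$.
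\item We have $d\le4$ and $\alpha_k\le0$ for all $k$, and $v\mapsto\C(v)A:A$ is concave on $G$ for every symmetric matrix $A$.
\end{enumerate}
\end{Thm}

\begin{proof}[Proof under condition \textup{(A)}]
Put $u=\frac12|\ph-v^*|^2$. Let $\eta\ge0$ be of class $C^{1,1}$ with compact support in $\Omega_0$. Testing \eqref{VI} with $\ph+t\eta(v^*-\ph)$ for small $t>0$ gives
\begin{equation}\label{sub}
\int\eta\Big(|\nabla\ph|^2+\frac{c_0}{\gamma\eps}\sum_k|\beta_k|\,|(\C(\ph)-\C(v^*))\E w_k|^2\Big)\le\int u\,\Delta\eta+c\int\eta\,(1+|W|^2).
\end{equation}
Fix $x\in\Omega_0$. We first show that there are $\sigma,c_x>0$ with
\begin{equation}\label{morrey}
r^{2-d}\int_{B_r(x)}(1+|W|^2)\le c_xr^\sigma\qquad\text{for small }r .
\end{equation}
If $d\le4$, then (L2) and Sobolev's embedding give $W\in L^q_{\rm loc}$ for some $q>d$, and \eqref{morrey} follows from H\"older's inequality.

If $d\ge5$, we use \eqref{sub} with a standard cut-off between $B_{r/2}$ and $B_r$. Since $c_0>0$, we get
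\[
r^{2-d}\sum_k\int_{B_{r/2}}|(\C(\ph)-\C(v^*))\E w_k|^2\le c+\frac cMD_M(r).
\]
Lemma~\ref{L:comp} with $v=v^*$ yields
\[
D_M(\tau r)\le c\big[\tau^2+\tau^{2-d}(r^2+M^{-1})\big]D_M(r)+c\tau^{2-d}.
\]
Choose $\tau$ small and then $M$ large. For all small $r$, the factor in front of $D_M(r)$ is then at most $\frac12$. By iteration, $D_M(r)$ stays bounded as $r\to0$. By Poincar\'e's inequality, $\fint_{B_r}|W-(W)_r|^2$ and $|(W)_{r/2}-(W)_r|$ stay bounded as well. Hence $\fint_{B_r}|W|^2\le c_x|\log r|^2$, which implies \eqref{morrey}.

Next, let $\chi_r=\mathbf 1_{B_r}/|B_r|$. Let $\eta$ be the radial function which vanishes outside $B_2(0)$ and whose radial derivative satisfies
\[
|\partial B_t|\,\eta'(t)=(t/2)^d-\min\{t^d,1\}\qquad\text{for }0<t<2 .
\]
Then $\eta\in C^{1,1}$, $\eta>0$ in $B_2(0)$, and $\Delta\eta=\chi_2-\chi_1$. We insert $r^{2-d}\eta((\cdot-x)/r)$ into \eqref{sub} and use \eqref{morrey}. This gives
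\[
c^{-1}r^{2-d}\int_{B_r}|\nabla\ph|^2\le\fint_{B_{2r}}u-\fint_{B_r}u+c_xr^\sigma .
\]
Along the radii $r=2^{-j}$ the mean values telescope, and $u$ is bounded. The left-hand sides are therefore summable. Thus $r^{2-d}\int_{B_r}|\nabla\ph|^2\to0$ as $r\to0$. By Poincar\'e's inequality, $\Phi(r)\to0$, and $x$ is regular by Lemma~\ref{L:eps}.
\end{proof}

\begin{proof}[Proof under condition \textup{(B)}]
It suffices to prove that $\ph\in H^2_{\rm loc}(\Omega_0)$. Indeed, as $d\le4$, this gives $\nabla\ph\in L^d_{\rm loc}$. Then $\Phi(r)\le c\norm{\nabla\ph}_{L^d(B_r)}\to0$ at every point, and Lemma~\ref{L:eps} applies.

Put $\theta_k=-\beta_k/(\gamma\eps)>0$ and $f_k=\lambda_k\rho(\ph)w_k\in L^2$, and write
\[
\frac{F}{\gamma\eps}=g-\sum_k\theta_k\,\C'(\ph)\E w_k:\E w_k .
\]
Since $H^1\subset L^4$, we have $g\in L^2$. Let $\vt\in\U$ and $h=\vt-\ph$. By concavity, $\C(\vt)-\C(\ph)\le\C'(\ph)h$. Hence \eqref{VI} implies
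\begin{equation}\label{saddle}
\frac12\int|\nabla h|^2\le\frac12\int\big(|\nabla\vt|^2-|\nabla\ph|^2\big)+\int g\cdot h+\sum_k\theta_k\big(a_\ph(w_k,w_k)-a_\vt(w_k,w_k)\big).
\end{equation}

Let $T_t$ be the flow of a field $\xi\in C_c^\infty(\Omega_0;\R^d)$. From now on, constants may depend on $\xi$, $\ph$ and $W$. We set
\[
\ph^t=\ph\circ T_t\in\U,\qquad h^t=\ph^t-\ph,\qquad z_k^t=w_k\circ T_t-w_k\in H^1_0(\Omega;\R^d).
\]
A change of variables shows that $\int|\nabla\ph^t|^2$ is a smooth function of $t$. With $A_t=DT_t\circ T_{-t}$, it also shows that
\[
a^t(u,v):=a_{\ph^t}(u\circ T_t,v\circ T_t)=\int\C(\ph)(\nabla u\,A_t)^{\rm sym}:(\nabla v\,A_t)^{\rm sym}\det DT_{-t}.
\]
Thus $a^t=a_\ph+t\dot a+O(t^2)$ in the norm of bilinear forms on $H^1$, for some bounded form $\dot a$.

Let $z=z_k^{-t}$. Then $a_{\ph^t}(w_k,w_k)=a^t(w_k+z,w_k+z)$ and $a_\ph(w_k,z)=\int f_k\cdot z$. By the inequalities of Korn and Young, there is $c_2>0$ such that, for small $|t|$,
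\[
a_{\ph^t}(w_k,w_k)\ge a_\ph(w_k,w_k)+t\dot a(w_k,w_k)+2\int f_k\cdot z_k^{-t}+c_2\norm{\nabla z_k^{-t}}_2^2-ct^2 .
\]
We insert this into \eqref{saddle} with $\vt=\ph^t$, and add the same inequality for $-t$. The terms linear in $t$ cancel. Writing
\[
\Xi(t)^2=\sum_\pm\Big(\norm{\nabla h^{\pm t}}_2^2+\sum_k\norm{\nabla z_k^{\pm t}}_2^2\Big),
\]
we arrive at
\[
\Xi(t)^2\le ct^2+c\norm{h^t+h^{-t}}_2+c\sum_k\norm{z_k^t+z_k^{-t}}_2 .
\]
Now $h^t+h^{-t}=h^t-h^t\circ T_{-t}$, so $\norm{h^t+h^{-t}}_2\le c|t|\norm{\nabla h^t}_2$. The same holds for $z_k^t$. Therefore $\Xi(t)^2\le ct^2+c|t|\,\Xi(t)$, which gives $\Xi(t)\le c|t|$. If $\xi$ equals a coordinate vector near a given compact subset of $\Omega_0$, this bounds the corresponding difference quotients of $\nabla\ph$ in $L^2$ on that set. Hence $\ph\in H^2_{\rm loc}(\Omega_0)$.
\end{proof}

\begin{Cor}[Regularity for the affine law]\label{C:affine}
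Let $\C(v)=\sum_iv_i\C_i$ on $G$, with positive definite tensors $\C_i$, and let $\rho$ be any admissible density. Assume one of the following.
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\Psi$ is non-decreasing in each variable, and $\C_N\le\C_i$ for all $i$.
\item $\Psi$ is non-increasing in each variable, and $d\le4$.
\item $\Psi$ is non-increasing in each variable, and $\C_1\ge\C_i$ for all $i$.
\end{enumerate}
Then every local minimizer lies in $W^{2,q}_{\rm loc}(\Omega_0)$ for all $q<\infty$, and all its eigenfunctions lie in $C^{2,\sigma}_{\rm loc}(\Omega_0)$ for all $\sigma<1$.
\end{Cor}

\begin{proof}
Case (ii) is covered by (B). In case (i) take $(s,v^*)=(1,e_N)$, and in case (iii) take $(s,v^*)=(-1,e_1)$. Then $\mathbb B=s\,\C'(v)(v-v^*)=s(\C(v)-\C(v^*))$ is positive semidefinite. Hence $|\mathbb BA|^2\le\norm{\mathbb B}\,\mathbb BA:A$, and (A) holds with some $c_0>0$. Lemma~\ref{L:boot} completes the proof.
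\end{proof}

\begin{Rem}
In \cite{GHK} the void has stiffness $\C_N=\eps^2\tilde\C_N$, so the ordering in (i) holds for all small $\eps$. For $N=2$, $d\le4$ and non-decreasing or non-increasing $\Psi$, condition (A) with $c_0=0$ also covers every monotone interpolation between two ordered tensors, for example power laws.
\end{Rem}

\section{A singular local minimizer in three dimensions}

We finally show that the conditions on $\C$ in Theorem~\ref{T:full} cannot be omitted, and that the conclusion of Theorem~\ref{T:partial} for $d=2$ does not extend to $d=3$.

\begin{Thm}[A discontinuous local minimizer]\label{T:example}
Let $d=3$, $N=4$, $\Omega=B_\pi(0)$, $\Gamma_D=\partial\Omega$ and $S_0=S_1=\emptyset$. There are smooth $\C,\rho,\psi_0$ and parameters $m,\gamma,\eps$ as in Section~2, an index $k$, and a smooth, bounded, decreasing function $\Psi$ of $\lambda_k$ alone, such that $J$ has a strict local minimizer $\ph^*$ with the following properties:
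\begin{itemize}
\item $\Sigma=\{0\}$ and $\ph^*\notin H^2_{\rm loc}(\Omega)$;
\item $\lambda_k^{\ph^*}$ is simple, and its eigenfunction does not belong to $W^{1,3}_{\rm loc}(\Omega)$.
\end{itemize}
\end{Thm}

\subsection{A singular eigenfunction}

Put $r=|x|$, $\om=x/r$, $P=\mathrm{Id}-\om\otimes\om$ and $V=H^1_0(\Omega;\R^3)$. Smooth fields with compact support in $\Omega\setminus\{0\}$ are dense in $V$. For a unit vector $n\in\R^3$ and a symmetric matrix $A$, let
\[
X=n\cdot An,\qquad Y=\tfrac12(\tr A-X),\qquad Z=A-X\,n\otimes n-Y(\mathrm{Id}-n\otimes n).
\]
Then $|A|^2=X^2+2Y^2+|Z|^2$. For $L>0$ we define a positive definite tensor by $\A(n)A:A=X^2+2(X+Y)^2+L|Z|^2$, that is,
\begin{equation}\label{stress}
\A(n)A=(3X+2Y)\,n\otimes n+(X+Y)(\mathrm{Id}-n\otimes n)+LZ .
\end{equation}
We further set
\[
\cB(v,\eta)=\int_\Omega\A(\om)\E v:\E\eta-3\,v\cdot\eta,\qquad u(r)=\frac{\sin r}r,\qquad w^*=u\,\om\in V .
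\]
We have $\E w^*=u'\om\otimes\om+(u/r)P$, so $w^*\notin W^{1,3}_{\rm loc}(\Omega)$. For $n=\om$ and $A=\E w^*$ we find $X=u'$, $Y=u/r$, $Z=0$, and
\begin{equation}\label{pyth}
(X+Y)^2+u^2=\frac{\cos^2r+\sin^2r}{r^2}=\frac1{r^2}.
\end{equation}
By \eqref{stress}, $\dv[\A(\om)\E w^*]=3(u''+2u'/r)\,\om=-3w^*$ for $r>0$. Hence $w^*\in\ker\cB$.

\begin{Lem}[Simplicity]\label{L:simple}
There is $L>6$ such that the kernel of $\cB$ in $V$ is $\R w^*$.
\end{Lem}

\begin{proof}
Let $v\in\ker\cB$, and form $X,Y,Z$ with $n=\om$ and $A=\E v$. We first show that $Z\equiv0$ implies $v\in\R w^*$. Away from the origin, $v$ is smooth up to the boundary. On $\partial\Omega$ we have $\nabla v=\partial_rv\otimes\om$, hence $Y=0$ and $\partial_rv=X\om$. By \eqref{stress}, the tangential part of the equation is $P\nabla(X+Y)=-3Pv$. Thus $X$ is constant on $\partial\Omega$.

Since $u'(\pi)\neq0$, we can subtract a multiple of $w^*$ so that $v$ has zero Cauchy data. Extended by zero, it then solves an elliptic system with analytic coefficients in $\R^3\setminus\{0\}$. It is therefore analytic there \cite{MN}, and so it vanishes.

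Suppose now that for each $L>6$ the kernel contains some $v_L\notin\R w^*$. The corresponding fields $Z_L$ are nonzero. Testing the equations for $v_L$ and $v_{L'}$ against each other gives $(L-L')\int Z_L:Z_{L'}=0$. This produces an uncountable orthogonal family in $L^2$, which is impossible.
\end{proof}

We fix such an $L$. Let $V_\perp\subset V$ be the $L^2$-orthogonal complement of $w^*$. By the Fredholm alternative, there is a bounded operator $\mathcal R:V_\perp^*\to V_\perp$ with $\cB(\mathcal R\ell,\eta)=\ell(\eta)$ for all $\eta\in V_\perp$. We apply $\mathcal R$ to elements of $V^*$ by restriction.

\subsection{Tangential variations}

From now on, $\norm\cdot$ is the $H^1(\Omega)$ norm and $[f]=\norm{f/r}_{L^2(\Omega)}$. Hardy's inequality gives $[f]\le c\norm f$. We abbreviate $U=u'-u/r$ and $K=2u'+u/r$. For $h\in H^1(\Omega;\R^3)$, and for tangential fields $t\in H^1(\Omega;\R^3)$, meaning $t\cdot\om=0$, we define
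\begin{gather*}
H(h)=\int_\Omega|\nabla h|^2-\frac2{r^2}|h|^2,\qquad \ell_t(\eta)=\int_\Omega\A'(\om)t\,\E w^*:\E\eta,\\
\cQ(t)=\int_\Omega(2LU^2-2KU)|t|^2-\ell_t(\mathcal R\ell_t).
\end{gather*}
Both $H$ and $\cQ$ are bounded quadratic forms. The form $\cQ$ describes the second-order change of the eigenvalue when the material axis is tilted by $t$. The form $H$ vanishes on infinitesimal rotations, so we need $\cQ$ to control these.

\begin{Lem}[Coercivity]\label{L:coerc}
There are $\delta,c_3>0$ such that every tangential field $t$ satisfies
\[
\frac12H(t)+\frac12\Big|\int_\Omega t\Big|^2-\delta\,\cQ(t)\ge c_3\norm t^2 .
\]
\end{Lem}

\begin{proof}
We first show that $\cQ(t)<0$ for $t=\xi\times\om$ with $0\ne\xi\in\R^3$. Put $\Theta=\om\otimes t+t\otimes\om$. Differentiating \eqref{stress} gives $\A'(\om)t\,\E w^*=(K-LU)\Theta$. Let $V_t$ be the closed subspace of $V$ consisting of the fields $v=g(r)t$. For these,
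\[
\E v=e\,\Theta,\qquad \A(\om)\E v=Le\,\Theta,\qquad\text{where } e=\tfrac12(g'-g/r).
\]
The first Dirichlet eigenvalue of the Laplacian on $B_\pi$ is $1$. By Korn's inequality, it follows that $\cB(v,v)\ge(L/2-3)\int|\nabla v|^2$ on $V_t$. Hence $2\ell_t(v)+\cB(v,v)$ has a minimizer $v_0\in V_t$.

For radial $f$ we have $\dv(f\Theta)=(f'+3f/r)t$. Thus, in $\Omega\setminus\{0\}$, the functional $\ell_t+\cB(v_0,\cdot)$ is a radial distribution times $t$. It vanishes on $V_t$, and therefore on $V$. Since $v_0\in V_\perp$, we get $v_0=-\mathcal R\ell_t$, and the minimum value is $-\ell_t(\mathcal R\ell_t)$. As $|\Theta|^2=2|t|^2$, this means that
\[
\cQ(t)=\min_{gt\in V_t}\int_\Omega\big(2L(e-U)^2+2K(2e-U)-3g^2\big)|t|^2 .
\]
The choice $g=2u$ gives $e=U$. Using $\int_0^\pi u'^2r^2\,dr=\int_0^\pi u^2r^2\,dr$ and an integration by parts, we find
\[
\int_0^\pi(2KU-12u^2)\,r^2\,dr=-\int_0^\pi(8r^2+1)u^2\,dr<0 .
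\]
Since $|t|$ does not depend on $r$, we conclude that $\cQ(\xi\times\om)<0$. By boundedness of $\cQ$, for all tangential $t$ and all $\xi\in\R^3$,
\begin{equation}\label{Qneg}
-\cQ(t)\ge c^{-1}|\xi|^2-c\norm{t-\xi\times\om}^2 .
\end{equation}

We turn to $H$. On tangential fields on the unit sphere, the componentwise Dirichlet form has the eigenvalues $j(j+1)$, $j\ge1$. Its eigenfields are the tangential gradients of spherical harmonics of degree $j$ and their cross products with $\om$. The eigenspace for the value $2$ is $\{P\xi'+\xi\times\om:\xi,\xi'\in\R^3\}$. Let $t_1(r)$ be the projection of $t(r\,\cdot)$ onto this space, and let $t_2=t-t_1$. The next eigenvalue is $6$, so
\[
H(t)\ge\int_\Omega|\partial_rt_1|^2+c^{-1}\norm{t_2}^2 .
\]
Write $t_1(\pi)=P\xi'+\xi\times\om$. We apply Hardy's inequality $\int_0^\pi|f-f(\pi)|^2dr\le4\int_0^\pi|f'|^2r^2dr$ to the six coefficients of $t_1$. This gives $H(t)\ge c^{-1}\norm{t-P\xi'-\xi\times\om}^2$. Since $\int_\Omega(P\xi'+\xi\times\om)=\frac23|\Omega|\xi'$, we obtain
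\[
H(t)+\Big|\int_\Omega t\Big|^2\ge c^{-1}\norm{t-\xi\times\om}^2 .
\]
Together with \eqref{Qneg}, this proves the lemma for small $\delta$.
\end{proof}

\subsection{The material law and local minimality}

\begin{proof}[Proof of Theorem~\ref{T:example}]
\emph{Step 1: The data.} Let $m=(\frac14,\frac14,\frac14,\frac14)$, $\eps=1$ and $\gamma=100$. We parametrize the hyperplane containing $G$ by $v=m+\frac1{10}\iota y$, $y\in\R^3$, where $\iota$ is a linear isometry onto $\{\sum_i v_i=0\}$. The ball $|y|\le2$ corresponds to a subset of the relative interior of $G$. We choose a smooth admissible $\psi_0$ which is constant there.

Fix $\delta$ as in Lemma~\ref{L:coerc}, and let $M\ge1$ be a number to be chosen in Step~3. For $|y|$ close to $1$, put
\[
n=\frac y{|y|},\qquad s=|y|^2-1,\qquad\chi=\frac{s-Ms^2}\delta,
\]
and define
\[
\C(v)A:A=\A(n)A:A+\chi\,(X+Y)^2,\qquad\rho(v)=3-\chi .
\]
Both are uniformly positive near $|y|=1$. Using a cut-off function in $y$, we interpolate with a constant positive definite tensor and a positive constant away from the sphere. We extend the result constantly in the direction $(1,1,1,1)$. This gives smooth admissible laws on $\R^4$.

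Let $\ph^*\in\U^m$ be given by $y=\om$. It is smooth away from $0$, has no continuous representative near $0$, and is not in $H^2_{\rm loc}(\Omega)$. We have $a_{\ph^*}-b_{\ph^*}=\cB$. By Lemma~\ref{L:simple}, $1=\lambda_k^{\ph^*}$ is a simple eigenvalue for some $k$, with eigenfunction $w^*$. Put $b_*=3\int_\Omega u^2$, and choose $\Psi$ smooth, bounded and decreasing with $\Psi(\lambda)=-\delta b_*(\lambda-1)$ near $\lambda=1$. It remains to prove strict local minimality.

\emph{Step 2: Expansion of the eigenvalue.} Let $\ph\in\U^m$ be given by $y=\om+h$, with $\norm h_\infty$ small. Then $\int_\Omega h=0$. Write $h=\zeta\om+t$ with $t$ tangential. By Hardy's inequality, $\norm h$ is comparable to $\norm\zeta+\norm t$. We denote by $\mathrm{Err}$ any quantity satisfying
\[
|\mathrm{Err}|\le c\,[\zeta]\,\norm h+c_M\norm h_\infty\norm h^2 .
\]
Here and below, $c$ is independent of $M$, while $c_M$ may depend on $M$.

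We have the pointwise relations
\[
s=2\zeta+|h|^2,\qquad n=\om+t+O(|h|^2),\qquad |\E w^*|+|w^*|\le c/r .
\]
Hence the functional $\ell=(a_\ph-b_\ph)(w^*,\cdot)=(a_\ph-b_\ph-\cB)(w^*,\cdot)$ satisfies
\begin{equation}\label{res}
\norm{\ell-\ell_t}_{V^*}\le c[\zeta]+c_M\norm h_\infty\norm h,\qquad\norm{\ell_t}_{V^*}\le c\norm h .
\end{equation}
For $A=\E w^*$ and the axis $n$, we have $X=u'-U|t|^2/|y|^2$. The quantities $Y$ and $|Z|^2$ are determined by $X$, because $\tr A$ and $|A|$ do not depend on $n$. This gives
\[
(\A(n)-\A(\om))\E w^*:\E w^*=(2LU^2-2KU)|t|^2+O(|h|^3/r^2).
\]
By \eqref{pyth}, it also gives $(X+Y)^2+u^2=r^{-2}(1+O(|h|^2))$. Therefore
\begin{equation}\label{diag}
\ell(w^*)=\int_\Omega(2LU^2-2KU)|t|^2+\frac1\delta\Big(\int_\Omega\frac s{r^2}-4M[\zeta]^2\Big)+\mathrm{Err}.
\end{equation}

Write $\lambda_k^\ph=1+\mu$. By \eqref{lip}, $|\mu|\le c_M\norm h_\infty$. The form $\tilde\cB=a_\ph-(1+\mu)b_\ph$ thus differs from $\cB$ by at most $c_M\norm h_\infty$ in norm. So it is invertible on $V_\perp$, and its inverse satisfies $\norm{\tilde{\mathcal R}-\mathcal R}\le c_M\norm h_\infty$. It has a nontrivial kernel in $V$, which must therefore contain an element $w^*+z$ with $z\in V_\perp$. Let $\tilde\ell=\tilde\cB(w^*,\cdot)=\ell-\mu b_\ph(w^*,\cdot)$. Testing with $V_\perp$ gives $z=-\tilde{\mathcal R}\tilde\ell$. Testing with $w^*$ then gives $\tilde\ell(w^*)=\tilde\ell(\tilde{\mathcal R}\tilde\ell)$.

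For $\eta\in V_\perp$ we have $b_\ph(w^*,\eta)=-\int\chi\,w^*\cdot\eta$. Hence $\norm{\tilde\ell-\ell}_{V_\perp^*}\le c_M\norm h_\infty\norm h$, and \eqref{res} yields
\begin{equation}\label{schur}
\mu\Big(b_*-\int_\Omega\chi u^2\Big)=\ell(w^*)-\ell_t(\mathcal R\ell_t)+\mathrm{Err}.
\end{equation}
By \eqref{diag} and \eqref{schur}, $|\mu|\le c[\zeta]+c_M\norm h^2$. The integral $\int\chi u^2$ obeys the same bound, and its modulus is also at most $c_M\norm h_\infty$. Since $[\zeta]\le c\norm h_\infty$, the product $\mu\int\chi u^2$ is of type $\mathrm{Err}$. We conclude that
\begin{equation}\label{expansion}
b_*\mu=\cQ(t)+\frac1\delta\Big(\int_\Omega\frac s{r^2}-4M[\zeta]^2\Big)+\mathrm{Err}.
\end{equation}

\emph{Step 3: Conclusion.} We have $-\Delta\om=2\om/r^2$ and $\partial_r\om=0$, so $\int\nabla\om:\nabla h=2\int\zeta/r^2$. With \eqref{expansion} and $s=2\zeta+|h|^2$, we get
\[
J(\ph)-J(\ph^*)=\int_\Omega\Big(\frac{2\zeta}{r^2}+\frac12|\nabla h|^2\Big)-\delta b_*\mu=\frac12H(h)-\delta\cQ(t)+4M[\zeta]^2+\mathrm{Err}.
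\]
An integration by parts on spheres gives
\[
H(h)=H(t)+\int_\Omega|\nabla\zeta|^2+4\int_\Omega\frac\zeta r\dv t .
\]
The last term is of type $\mathrm{Err}$. So is $|\int t|^2=|\int\zeta\om|^2$. Lemma~\ref{L:coerc} now yields
\[
J(\ph)-J(\ph^*)\ge c_3\norm t^2+\frac12\int_\Omega|\nabla\zeta|^2+4M[\zeta]^2-c[\zeta]\norm h-c_M\norm h_\infty\norm h^2 .
\]
The constants $c_3$ and $c$ do not depend on $M$. By Young's inequality, we can fix $M$ so large that the right-hand side is at least $(c_4-c_M\norm h_\infty)\norm h^2$ with $c_4>0$. This is positive whenever $h\ne0$ and $\norm h_\infty$ is small enough.
\end{proof}

\begin{Rem}
The example is a local minimizer in the sense of \cite{GHK}; we do not claim that it is a global one. We do not treat regularity up to $\partial\Omega\cup S$. For the affine law, our results give only partial regularity in two cases: non-monotone $\Psi$ when $d\ge3$, and non-increasing $\Psi$ without a stiffest material when $d\ge5$.
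\end{Rem}

\end{document}
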